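# Sign Consistency of Convex Estimators in High-dimensional Negative Binomial Regression: The Exact Threshold for Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a convex estimator needs to select exactly the true variables, with their signs, in a sparse negative binomial regression with independent Gaussian covariates. The estimator may minimize an arbitrary convex function of the coefficients and the linear predictors, and no smoothness, separability or symmetry is assumed. With $s=p^{\alpha+o(1)}$ nonzero coefficients of order $\sqrt{\log p/n}$, the answer is $2\delta^*s\log p$, where $\delta^*$ is the value of an explicit variational problem. Below this sample size, every convex estimator fails with probability tending to one. Above it, a penalty of elastic-net type succeeds with a suitably designed loss. The same formula holds for logistic and Gaussian linear regression. We give three applications. First, we bound the weakest signal that any convex estimator can detect. Second, the negative binomial likelihood can need an arbitrarily large multiple of the optimal sample size, whatever convex penalty is added to it. Third, for coefficients of equal size, a two-step method beats every convex estimator.

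## 1. Introduction

Count responses are often more variable than a Poisson model allows. The usual remedy is negative binomial regression (NBR); see Hilbe (2011). Given covariates $X_i\in\mathbb R^p$, the response $Y_i$ is negative binomial (NB) with mean $\mu_i=\exp(X_i^T\beta^*)$ and variance $\mu_i+\mu_i^2/\theta$. Write $\mathbf X$ for the $n\times p$ design and $\mathbf Y$ for the response vector.

When only $s$ of the $p$ coefficients are nonzero, Zhang and Jia (2022) estimate $\beta^*$ by minimizing
$$
\ell_n(b)+\lambda_1\|b\|_1+\lambda_2\|b\|_2^2,\qquad 
\ell_n(b)=\frac1n\sum_{i=1}^n\big[(\theta+Y_i)\log(\theta+e^{X_i^Tb})-Y_iX_i^Tb\big].\tag{1.1}
$$
This is the NB likelihood with the elastic-net penalty of Zou and Hastie (2005). They ask when the minimizer has the signs of $\beta^*$, and how small the weakest coefficient may be. Their answers, like those of Bunea (2008) for logistic regression, are sufficient conditions for one estimator.

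Such conditions do not say whether another penalty would detect weaker signals, or whether the likelihood is the right loss. We settle these questions for the following class of procedures.

**Definition 1** (Convex estimator). A *convex estimator* minimizes $G(b,\mathbf Xb)$ over $b\in\mathbb R^p$. Here $G:\mathbb R^p\times\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous, and the set on which it is finite has the form $D\times\mathbb R^n$ with $D\neq\emptyset$. The function $G$ may depend on $\mathbf Y$ in any Borel way, but not on $\mathbf X$. The *success event* $\mathcal E$ is that a minimizer exists and every minimizer has the signs of $\beta^*$.

The class contains every finite convex loss combined with every closed convex penalty or constraint. Examples are (1.1), the square-root Lasso, SLOPE, penalized quantile and rank regression, and marginal screening.

**Contributions:**

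- Wainwright (2009) found the threshold $2s\log(p-s)$ for the Lasso in the Gaussian linear model. Zhao and Yu (2006), Jia and Yu (2010) and Lee, Sun and Taylor (2015) gave selection conditions for particular families of penalties. Neykov, Liu and Cai (2016) treated the Lasso in single-index models, up to constants. We obtain the exact threshold optimized over all convex losses and penalties, in nonlinear models.

- Celentano and Montanari (2022) bounded the squared error of least squares with symmetric convex penalties. Related limits appear in Bellec (2018), Tan, Yang and Rush (2026) and Compton and Schramm (2026). Exact selection depends on the most extreme coordinates, which bounds on the squared error do not control. Our lower bound uses a different argument, which compares optimal values on two conditionally independent copies of the data.

- Bean, Bickel, El Karoui and Yu (2013) and Feng, Kao, Xu and Samworth (2024) optimized convex losses for estimation in linear models. The latter paper projects the score onto the nonincreasing functions, and that cone appears here too. For selection the optimal loss is different: even the correctly specified, convex NB loss can be arbitrarily inefficient.

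Section 2 gives the model and the threshold, and Section 3 gives the applications. The proofs are in Appendix S1, with auxiliary lemmas in Appendix S2.

## 2. High-dimensional NBR

### 2.1 The model

We allow a general response density $f(y\mid z)$ with respect to a measure on $\mathbb R$. For the NBR, $f(\cdot\mid z)$ is NB with mean $\mu=e^{rz}$, where $r=\|\beta^*\|_2$.

Let $Z\sim N(0,1)$ and $Y\mid Z\sim f(\cdot\mid Z)$, and let $W\sim N(0,1)$ be independent of both. Put
$$
S=\partial_z\log f(Y\mid Z),\qquad \mathcal I=ES^2,\qquad \eta=E(Z\mid Y),\qquad R^2=E\eta^2 .
$$

- **(C.1)** The entries of $\mathbf X$ are independent $N(0,1)$. Given $\mathbf X$, the $Y_i$ are independent with densities $f(\cdot\mid Z_i)$, where $Z_i=X_i^T\beta^*/r$. Both $f$ and $r$ are fixed.
- **(C.2)** The density $f$ is positive and twice continuously differentiable in $z$, with $|\partial_z^2\log f(y\mid z)|\le M(y)$. The variables $M(Y)$ and $S$ have moments of all orders, and $R>0$.
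- **(C.3)** The nonzero coefficients have magnitudes $r\tau_j/\sqrt s$, where $s^{-1}\sum_j\tau_j^2=1$ and $0<\tau_0\le\tau_j\le C$. The empirical law of the $\tau_j$ converges to that of a variable $T$ with essential infimum $\tau_0$. The positions and signs are uniformly random and independent of $\mathbf X$.
- **(C.4)** As $p\to\infty$, we have $s\le p/2$, $\log s/\log p\to\alpha\in(0,1]$, and $n/(2s\log p)\to\delta\in(0,\infty)$.

Every nonzero coefficient is thus of order $\sqrt{\log p/n}$. The function $G$ may use $f$, $s$ and the magnitudes, but not the positions or signs. A lower bound for random positions implies one for the worst case.

For the NBR,
$$
S=\frac{r\theta(Y-\mu)}{\theta+\mu},\qquad \mathcal I=r^2E\frac{\theta\mu}{\theta+\mu},\qquad M(y)=\frac{r^2(\theta+y)}4 .
$$
Since $E(ZY)>0$, condition (C.2) holds. It also holds for logistic and Gaussian linear regression.

Integration by parts gives, for square-integrable $\phi(y,z)$ that is uniformly Lipschitz in $z$,
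$$
E(Z\phi)=E(\partial_z\phi)+E(S\phi).\tag{2.1}
$$
Hence $E(S\mid Z)=0$ and $E(S\mid Y)=\eta$. In particular, $Z$, $W$ and $S$ are orthogonal.

### 2.2 KKT conditions

**Lemma 1.** *If $G(b,\mathbf Xb)$ attains its minimum $F$, then some $\Psi\in\mathbb R^n$ satisfies*
$$
G(b,u)+\Psi^T(u-\mathbf Xb)\ge F\qquad\text{for all }b,u.\tag{2.2}
$$

Indeed, the convex function $z\mapsto\inf_bG(b,\mathbf Xb+z)$ is finite at zero and nowhere $+\infty$. It is therefore finite everywhere and has a subgradient $-\Psi$ at zero.

We call $\Psi$ a *certificate*. For (1.1), it is $n^{-1}$ times the vector of residuals $\theta(Y_i-\hat\mu_i)/(\theta+\hat\mu_i)$.

### 2.3 The exact threshold

For a unit vector $\gamma\in\mathbb R^2$ with $\gamma_1\ge0$, put $U=\gamma_1Z+\gamma_2W$. Let $\mathcal C_\gamma$ be the set of square-integrable variables $\psi(Y,U)$ with $\psi(y,\cdot)$ nonincreasing, and let $\mathcal C=\bigcup_\gamma\mathcal C_\gamma$. These are the residuals of convex losses at a fitted index $U$.

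Define
$$
Q(a)=\min\{Ew(T)^2:\ w\ge1,\ E[Tw(T)]=a\},
$$
with $Q(a)=\infty$ for $a<ET$. For $a\ge ET$, the minimum is attained at $w_\lambda(\tau)=\max(1,\lambda\tau)$, where $\lambda\ge0$ solves $E[Tw_\lambda]=a$. This holds because every feasible $w$ satisfies
$$
E[w_\lambda(w-w_\lambda)]=E[(1-\lambda T)_+(w-1)]\ge0 .
$$
Note that $Q\ge1$, and that $Q(a)=a^2$ for $a\ge1/\tau_0$.

The threshold is
$$
\boxed{\ \delta^*=\inf\Big\{E\psi^2:\ \psi\in\mathcal C,\ \ (E\psi Z)^2+(E\psi W)^2\ge Q(E\psi Z),\ \ \tau_0E\psi S\ge1+\sqrt\alpha\Big\}.\ }\tag{2.3}
$$
It is finite because a large multiple of $\eta$ is feasible.

**Theorem 1.** *Assume (C.1)–(C.4) and $\delta<\delta^*$. There is $c_0>0$ such that, for all large $p$, every convex estimator satisfies $P(\mathcal E)\le p^{-c_0}$.*

**Theorem 2.** *Assume (C.1)–(C.4) and $\delta>\delta^*$. There are a loss $\rho(y,u)$, convex in $u$, and constants $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$, all independent of $n$, with the following property. Let $g(0)=0$ and $g'(t)=\lambda_1\max(1,\lambda_3t)+\lambda_2t$. Then the minimizer of*
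$$
\frac1n\sum_{i=1}^n\rho(Y_i,X_i^Tb)+\frac1s\sum_{k=1}^pg(\sqrt s\,|b_k|)\tag{2.4}
$$
*has the signs of $\beta^*$ with probability tending to one, whatever the positions and signs. If $T\equiv1$, one can take $\lambda_3=0$, which gives the elastic-net penalty.*

In general, $g$ is the reverse Huber penalty of Owen (2007) plus a ridge term. When $T\equiv1$, averaging over $W$ reduces (2.3) to
$$
\delta^*=\inf\big\{E\psi(Y,Z)^2:\ \psi(y,\cdot)\text{ nonincreasing},\ \ E\psi Z\ge1,\ \ E\psi S\ge1+\sqrt\alpha\big\}.
$$

To read (2.3), scale the scores $\mathbf X_{\cdot k}^T\Psi$ so that the largest irrelevant score is one. Convexity forces almost every relevant score to be at least one at the solution, which gives the constraint involving $Q$. The last constraint ensures that the least favorable relevant covariate still enters the model.

**Remark 1.** By a union bound, Theorem 1 also rules out choosing among $p^{c_0/2}$ convex estimators by cross-validation, or even by an oracle. Thresholding or reweighting after the fit lies outside Definition 1; see Section 3.3.

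## 3. Applications of the threshold

Conditions (C.1)–(C.4) are assumed throughout this section.

### 3.1 Detection of weak signals

**Corollary 1.** *We have*
$$
\delta^*\ge\max\Big\{1+\frac{(1+\sqrt\alpha)^2}{\tau_0^2\,\mathcal I},\ \frac{(ET)^2}{R^2}\Big\}.\tag{3.1}
$$
*If $\log f$ is concave in $z$, as in the NBR, then*
$$
\delta^*\le\frac1{\tau_0^2}\Big(\frac1{R^2}+\frac{\alpha+2\sqrt\alpha}{\mathcal I}\Big).\tag{3.2}
$$
*In the Gaussian linear model, $\delta^*$ equals the first term of (3.1), and least squares with the ordinary elastic-net penalty attains this threshold.*

Let $\beta_{\min}$ be the smallest nonzero magnitude. In the NBR, (3.1) says that every sign-consistent convex estimator needs
$$
n\ge(1-o(1))\left\{2s\log p+\frac{(\sqrt{2\log p}+\sqrt{2\log s})^2}{\beta_{\min}^2\,E[\theta\mu/(\theta+\mu)]}\right\}.
$$
The second term has the form of the exact-selection boundary for normal means (Butucea, Ndaoud, Stepanova and Tsybakov, 2018). Convex estimators need at least $2s\log p$ observations beyond it.

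### 3.2 The NB likelihood can be arbitrarily inefficient

**Theorem 3.** *Consider the NBR.*

*(i) If $\delta<1/\theta$, then $P(\mathcal E)\to0$ for $\ell_n$ plus any sequence of proper, lower semicontinuous convex penalties not depending on $\mathbf X$. This holds for every $r$.*

*(ii) For every $\theta$, we have $\limsup_{r\to\infty}\delta^*\le\pi/(2\tau_0^2)$.*

For example, take equal magnitudes, $\theta=0.1$ and large $r$. The likelihood needs at least about $20s\log p$ observations, whereas another convex loss succeeds with $3.2s\log p$. The ratio is unbounded as $\theta\to0$ with $r$ sufficiently large.

The reason is that $E(SZ)=0$, so the likelihood can meet the first constraint in (2.3) only through shrinkage. The resulting residual is linear in $Y$ and carries all of the overdispersion. The residual behind (3.2) is instead a combination of the score $S$ and the posterior mean $\eta$.

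### 3.3 A two-step method beats every convex estimator

**Proposition 1.** *Let $T\equiv1$ and*
$$
\delta_2=\max\{(1-\alpha)/R^2,\ (1+\sqrt\alpha)^2/\mathcal I\}.
$$
*Then $\delta_2<\delta^*$. For $\delta>\delta_2$, marginal screening followed by one thresholding of leave-one-out scores is sign consistent.*

The method adapts the two-step selector of Ndaoud and Tsybakov (2020). Thus the obstacle in Theorem 1 is neither a lack of information nor computational cost.

## 4. Conclusions

Formula (2.3) gives the exact limit of convex estimation for signed selection under (C.1)–(C.4). A separable loss with a three-parameter penalty reaches it, so nonseparable or asymmetric constructions gain nothing to first order. For overdispersed counts, changing the loss can give a gain that no change of convex penalty provides.

The results concern independent Gaussian covariates, polynomial sparsity and coefficients of comparable size. The loss in Theorem 2 uses $f$ and the law of $T$, and we do not study how to learn them. The Poisson model does not satisfy (C.2) and is not covered.

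## Appendix S1. Proofs of the main results

### S1.1 Notation

Number the relevant covariates $j=1,\dots,s$. Covariate $j$ has *label* $(k_j,e_j)$, consisting of its position and its sign. Put
$$
H=\{k_1,\dots,k_s\},\qquad x_j=e_j\mathbf X_{\cdot k_j},\qquad A=(x_1,\dots,x_s),\qquad v_j=\tau_j/\sqrt s ,
$$
so that $(Z_i)=Av$. For $c\in\mathbb R^s$, let $\iota c\in\mathbb R^p$ have entry $e_jc_j$ at $k_j$ and zeros elsewhere. Then $\mathbf X\iota c=Ac$.

Let $\omega$ consist of $\mathbf Y$, $A$ and the labels. The labels are uniform and independent of $(\mathbf Y,A)$. Given $\omega$, the irrelevant columns are independent standard Gaussian vectors. We use completed $\sigma$-fields, so that $G$ is a normal integrand and the associated values, minimizers and certificates are measurable (Rockafellar and Wets, 1998, Chapter 14).

A sequence of events is *negligible* if its probability is $O(p^{-c_0})$ for some $c_0>0$. A standard Gaussian $n\times l$ matrix has operator norm above $\sqrt n+\sqrt l+z$ with probability at most $e^{-z^2/2}$ (Davidson and Szarek, 2001). Hence $\|A\|_{\rm op}\le2\sqrt n$ outside a negligible event.

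Call a deterministic unit vector $d\perp v$ *admissible* if $\|d\|_\infty=O(s^{-1/2})$. One is obtained by combining the restrictions of $v$ to the two halves of its coordinates. Given $d$, put $(W_i)=Ad$. The triples $(Y_i,Z_i,W_i)$ are independent copies of $(Y,Z,W)$, and they are independent of $A^\perp=A(I-vv^T-dd^T)$.

For a function $\phi$, write
$$
\boldsymbol\phi=(\phi(Y_i,Z_i,W_i))_{i\le n},\qquad \|\phi\|_n=n^{-1/2}\|\boldsymbol\phi\|_2,\qquad \langle\xi,\phi\rangle_n=n^{-1/2}\xi^T\boldsymbol\phi .
$$

### S1.2 Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and put
$$
\kappa=(1-\epsilon)/\sqrt\delta,\qquad t=(1-\epsilon)\sqrt{2\log p}=(\kappa+o(1))\sqrt{n/s}.
$$
Steps 1–3 hold for every $\delta$ and $\epsilon$, uniformly in $G$.

**Step 1: Reduction to good data.** The *restricted program* minimizes $G(\iota c,Ac)$ over $c\in\mathbb R^s$. Let $F(\omega)$ be its value. A *restricted certificate* is a vector $\Psi$ with
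$$
G(\iota c,u)+\Psi^T(u-Ac)\ge F(\omega)\qquad\text{for all }c,u.\tag{S.1}
$$

Call $\omega$ *nondegenerate* if both of the following hold:

- Restricted minimizers exist, and all have positive entries.
- Nonzero restricted certificates exist, and all are positive multiples of one unit vector $\xi=\xi(\omega)$.

In this case, let $\hat c(\omega)$ be the restricted minimizer of least norm. By Lemma 2, outside a negligible event, $\mathcal E$ implies that $\omega$ is nondegenerate and that a positive multiple of $\xi$ satisfies (2.2) with $F=F(\omega)$.

Let $\mathbf 1_k$ be the $k$th coordinate vector. For nondegenerate $\omega$, call a label $(k,e)$ with $k\notin H$ *guarded* if some nonzero restricted certificate satisfies
$$
G(\iota c+ze\mathbf 1_k,u)+\Psi^T(u-Ac)\ge F(\omega)+tz\|\Psi\|_2\qquad\text{for all }c,u\text{ and }z\ge0.\tag{S.2}
$$
This property depends only on $\omega$. Call $\omega$ *good* if it is nondegenerate and at most $p^{1-\epsilon}$ labels with $k\notin H$ are unguarded.

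If a positive multiple of $\xi$ satisfies (2.2) and $e\mathbf X_{\cdot k}^T\xi\ge t$, then $(k,e)$ is guarded. Given $\omega$, the variables $\mathbf X_{\cdot k}^T\xi$ for $k\notin H$ are independent $N(0,1)$. Each exceeds $t$ with probability $p^{-(1-\epsilon)^2+o(1)}$.

Suppose $\omega$ is nondegenerate but not good. Its unguarded labels involve at least $p^{1-\epsilon}/2$ positions. The conditional probability that all of them have $e\mathbf X_{\cdot k}^T\xi<t$ is therefore at most $\exp(-p^{\epsilon(1-\epsilon)+o(1)})$. Hence $\mathcal E\cap\{\omega\text{ is not good}\}$ is negligible.

**Step 2: Comparison of two copies.** Under any law, let $\omega,\omega'$ be conditionally independent and identically distributed given some $\sigma$-field. For every event $B$, Jensen's inequality and symmetry give
$$
P(B)^2\le P(\omega,\omega'\in B)\le2P\big(\omega,\omega'\in B,\ F(\omega')\le F(\omega)\big).\tag{S.3}
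$$

Suppose both copies are nondegenerate and have the same responses, hence the same $G$. If $F(\omega')\le F(\omega)$, two facts follow.

**(a)** If the copies have the same labels, then $\xi(\omega)^T(A'-A)\hat c(\omega')\ge0$. To see this, take $c=\hat c(\omega')$ and $u=A'c$ in (S.1).

**(b)** Suppose they differ only in the label and possibly the column of covariate $j$, and the new label is guarded for $\omega$. Then $\xi(\omega)^Tx_j'\ge t$. To see this, apply (S.2) with $z=\hat c_j(\omega')>0$, with $u=A'\hat c(\omega')$, and with $c$ equal to $\hat c(\omega')$ except that $c_j=0$.

When label $j$ is redrawn given the others, it is uniform on $2(p-s+1)\ge p$ values. For good $\omega$ and large $p$, the new label therefore fails to be guarded with probability at most $(p^{1-\epsilon}+2)/p\le2p^{-\epsilon}$.

**Step 3: Most relevant scores are large.** Let $B_j=\{\omega\text{ good},\ \xi^Tx_j<t\}$, and redraw only label $j$. By (S.3) and (b), $P(B_j)\le2p^{-\epsilon/2}$.

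By Markov's inequality, outside a negligible event, a good $\omega$ has at most $sp^{-\epsilon/4}$ indices with $\xi^Tx_j<t$. Their contribution to the next sum is $o(1)$, because $\|A\|_{\rm op}\le2\sqrt n$. Thus
$$
n^{-1/2}\xi^TAc\ge\kappa\,s^{-1/2}\sum_jc_j-o(1)\qquad\text{for }c\ge0\text{ with }\|c\|_\infty=O(s^{-1/2}).\tag{S.4}
$$

**Step 4: Localization.** Now choose $\epsilon$ so small that $\kappa^{-2}<\delta^*$, and suppose the theorem is false. Along a subsequence, some convex estimators then have $P(\mathcal E)=p^{-o(1)}$. The good $\omega$ that satisfy (S.4) and $\|A\|_{\rm op}\le2\sqrt n$ also have probability $p^{-o(1)}$.

On this event $|\langle\xi,Z\rangle_n|\le2$. Split $[-2,2]$ into $\lceil\log p\rceil$ equal intervals, keep the most probable one, and pass to a subsequence. This gives events of probability $p^{-o(1)}$ on which, uniformly,
$$
\langle\xi,Z\rangle_n\to\kappa a\tag{S.5}
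$$
for a constant $a$. Taking $c=v$ in (S.4) shows that $a\ge ET$.

Choose $\lambda$ with $E[Tw_\lambda]=a$, and put $q=(Q(a)-a^2)^{1/2}$. If $q=0$, take any admissible $d$.

If $q>0$, define $d$ by writing the vector $w=(w_\lambda(\tau_j)/\sqrt s)_j$ as $a_sv+q_sd$, with $d\perp v$ a unit vector and $q_s\ge0$. Then $a_s\to a$, $q_s\to q$, and $d$ is admissible. The vector $c=w-\lambda v$ is nonnegative, and $c_j>0$ only where $w_j=s^{-1/2}$. Therefore
$$
s^{-1/2}\sum_jc_j=c^Tw=(a_s-\lambda)a_s+q_s^2 .
$$
Combining (S.4) and (S.5) gives
$$
\langle\xi,W\rangle_n\ge\kappa q-o(1)\qquad\text{if }q>0.\tag{S.6}
$$

Since $v^T\hat c>0$, the direction of $(v^T\hat c,d^T\hat c)$ lies in a half circle. Splitting this half circle in the same way gives subevents $\mathcal A_n$, still of probability $p^{-o(1)}$, on which the direction converges uniformly to some $\gamma$ with $\gamma_1\ge0$. Put $U=\gamma_1Z+\gamma_2W$.

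**Step 5: Monotonicity.** Let $B=B_0\times B_1$, where $B_0\subset\mathbb R$ is a rational interval and $B_1\subset\mathbb R^2$ is a union of two rational squares. Define the bounded function
$$
\Delta_B=1_B(Y,Z,W)\,\big\{U-E[U\mid Y,\ (Z,W)\in B_1]\big\}.
$$

Form $\omega'$ as follows. For every triple in $B$, redraw $(Z_i,W_i)$ from its law given $Y_i$ and membership of $B_1$. Keep the other triples, $\mathbf Y$, $A^\perp$ and the labels.

Suppose both copies lie in $\mathcal A_n$ and $F(\omega')\le F(\omega)$. The redrawn coordinates are bounded, so fact (a) gives
$$
\langle\xi,\Delta_B\rangle_n\le n^{-1/2}\xi^T\boldsymbol\Delta_B'+o(1),
$$
where $\boldsymbol\Delta_B'$ is computed from $\omega'$. Given $\omega$, its entries are independent, bounded and centered. The first term on the right thus has variance $O(1/n)$. By Chebyshev's inequality and (S.3), for each $\zeta>0$,
$$
\mathcal A_n\cap\{\langle\xi,\Delta_B\rangle_n>\zeta\}\quad\text{is negligible.}\tag{S.7}
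$$

**Step 6: The weakest covariate.** Let $\phi$ be bounded and Lipschitz with $E\phi^2<\alpha/\delta$, and let $\zeta>0$. We claim that
$$
B=\{\omega\text{ good},\ \ \langle\xi,\tau_0S-\phi\rangle_n+\zeta\|S\|_n\le\kappa-\zeta\}\quad\text{is negligible.}\tag{S.8}
$$

By (C.3), the set $J=\{j:\tau_j\le\tau_0+\zeta\}$ contains a positive fraction of the indices. By Lemma 4, it suffices to bound $P_j(B)$ uniformly over $j\in J$, where $P_j$ is the tilted law (S.11).

Under $P_j$, redraw both the label and the column of covariate $j$, given the rest of $\omega$. By (S.3) and (b),
$$
P_j(B)^2\le4p^{-\epsilon}+2P_j\big(\omega\in B,\ \xi(\omega)^Tx_j'\ge t\big).
$$

By Lemma 3, outside a negligible event, the law of $x_j'$ given $\omega$ is within $O(s^{-1/6})$ of $N(\nu_j,I_n)$ in total variation. The same lemma, with $\|x_j\|_2\le2\sqrt n$ outside a negligible event, gives on $B$
$$
\xi^T\nu_j=\sqrt{n/s}\,\langle\xi,\tau_jS-\phi\rangle_n+o(1)\le t-\tfrac\zeta2\sqrt{n/s}.
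$$
Since $n/s\asymp\log p$, the Gaussian tail bound proves (S.8).

**Step 7: Passage to the limit.** Take a countable family of bounded Lipschitz functions that is dense in $L^2(Y,Z,W)$. Let $\mathcal H$ be the rational span of this family, the functions $\Delta_B$, and $Z,W,S$.

Each $\phi\in\mathcal H$ has four moments. Hence $\|\phi\|_n^2$ is within any fixed tolerance of $E\phi^2$ outside a negligible event.

No finite union of negligible events covers $\mathcal A_n$ for large $p$. A diagonal argument therefore gives points $\omega_n\in\mathcal A_n$ with two properties. First, all these empirical norms converge. Second, for each rational $\zeta$, the points eventually avoid each event in (S.7), and each event in (S.8) with $\phi$ in our dense family.

Along a further subsequence, $\langle\xi(\omega_n),\phi\rangle_n$ converges for all $\phi\in\mathcal H$. The limit is linear in $\phi$ and is bounded by $(E\phi^2)^{1/2}$. It therefore equals $E\psi\phi$ for some $\psi(Y,Z,W)$ with $\sigma:=(E\psi^2)^{1/2}\le1$.

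We next show that $\psi\in\mathcal C_\gamma$. By (S.7), $E\psi\Delta_B\le0$ for every $B$. Thus, for almost every $y$ and every $B_1$,
$$
\operatorname{Cov}\big(\psi,U\mid Y=y,\ (Z,W)\in B_1\big)\le0 .
$$
The conditional density of $(Z,W)$ is positive and continuous. Shrinking two congruent squares to Lebesgue points $x,x'$ of $\psi(y,\cdot)$ gives
$$
\{\psi(y,x)-\psi(y,x')\}\,\gamma^T(x-x')\le0 .
$$
So $\psi(y,\cdot)$ agrees almost everywhere with a nonincreasing function of $\gamma^Tx$, as required.

By (S.5) and (S.6), $E\psi Z=\kappa a$ and $(E\psi W)^2\ge\kappa^2q^2$. In particular, $\sigma>0$. In (S.8), let $\zeta\to0$ and let $\phi$ approach $\sqrt{\alpha/\delta}\,\psi/\sigma$. This gives
$$
\tau_0E\psi S\ge\kappa+\sigma\sqrt{\alpha/\delta}\ge\kappa\sigma(1+\sqrt\alpha).
$$

Finally, $w_\lambda/\sigma\ge1$, so $Q(a/\sigma)\le Q(a)/\sigma^2=(a^2+q^2)/\sigma^2$. Hence $\psi/(\kappa\sigma)$ is feasible in (2.3). Its second moment is $\kappa^{-2}<\delta^*$, a contradiction. ∎

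### S1.3 Proof of Theorem 2

**Step 1: The loss and the penalty.** Call $\psi\in\mathcal C_\gamma$ *regular* if it has a bounded derivative that is continuous in $u$, and $E\psi(Y,0)^4<\infty$. Truncation and smoothing in $u$ show that the regular functions are dense in $\mathcal C_\gamma$.

Put $m=E\psi S$ and $h=E[\psi(\gamma_1S-U)]$. For regular $\psi$, integration by parts gives $h=-E\partial_u\psi$ and
$$
E\psi Z=m-h\gamma_1,\qquad E\psi W=-h\gamma_2,\qquad h\ge0.\tag{S.9}
$$
By continuity, (S.9) holds on all of $\mathcal C_\gamma$.

Take a feasible $\psi$ with $E\psi^2<\delta$. Put $a=E\psi Z$ and $q=(Q(a)-a^2)^{1/2}\le|E\psi W|$. For $\varsigma\in[-1,1]$, replace $W$ by $\varsigma W+\sqrt{1-\varsigma^2}\,W'$ and average over an independent Gaussian $W'$. This operation stays in $\mathcal C$, preserves $a$ and $m$, multiplies $E\psi W$ by $\varsigma$, and does not increase $E\psi^2$. We may therefore assume that $E\psi W=-q$, and that $\gamma=(1,0)$ if $q=0$.

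We may also assume that $h>0$. If $h=0$, then $q=0$ and $a=m>1/\tau_0$. For small $\zeta>0$, the function $\psi-\zeta Z$ is then feasible, with $q=0$, $h=\zeta$ and second moment below $\delta$.

Choose $\lambda$ with $E[Tw_\lambda]=a$. Then $a\ge\lambda$, strictly if $q>0$. Since $m=a+h\gamma_1$, we have $m>\lambda$ in both cases. Also $m\tau_0>1$. Define
$$
\bar c(\tau)=\frac{m\tau-w_\lambda(\tau)}h,\qquad \lambda_3=\frac{\lambda h}{m-\lambda}.
$$
For $\tau\ge\tau_0$, we have $\bar c(\tau)>0$ and $w_\lambda(\tau)=\max(1,\lambda_3\bar c(\tau))$. By (S.9), $E[T\bar c(T)]=\gamma_1$ and $E\bar c(T)^2=1$.

Adding a small positive multiple of $\eta$ to $\psi$ increases $m$ and leaves $h$ unchanged. Approximate the result by a regular $\tilde\psi\in\mathcal C_\gamma$, with moments $\tilde m$ and $\tilde h$. We can do this so closely that
$$
\sigma^2:=E\tilde\psi^2<\delta,\qquad \lambda_1:=\tilde m/m>1,\qquad \lambda_2:=\lambda_1h-\tilde h>0 .
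$$
Set $\rho(y,u)=-\int_0^u\tilde\psi(y,z)\,dz$. The penalty in the theorem then satisfies
$$
g'(0)=\lambda_1,\qquad g'(\bar c(\tau))=\tilde m\tau-\tilde h\,\bar c(\tau).\tag{S.10}
$$

Below we use only (S.10) at the points $\tau_j$, and strong convexity of $g$. If $T\equiv1$, then all $\tau_j=1$ and $\bar c(1)=1$. In that case $g'$ can be replaced by the affine function with the same values at $0$ and $1$, which gives the elastic net.

**Step 2: The restricted solutions.** We use the primal–dual witness method of Wainwright (2009). Let $\hat c$ minimize (2.4) over $b=\iota c$. Let $\hat c^{(j)}$ do so under the additional constraint $c_j=0$.

Put $c_j^0=\bar c(\tau_j)/\sqrt s$ and $\Psi^0=\tilde\psi(\mathbf Y,Ac^0)$, evaluated coordinatewise. Since $v^Tc^0\to\gamma_1$ and $\|c^0\|_2\to1$, integration by parts gives
$$
E[n^{-1}A^T\Psi^0]=(\tilde m+o(1))v-(\tilde h+o(1))c^0 .
$$
The expected squared distance of $n^{-1}A^T\Psi^0$ from its mean is $O(s/n)=o(1)$. By (S.10), the gradient of the restricted objective at $c^0$ therefore has norm $o_P(1)$.

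Setting $c_j^0$ to zero changes the remaining part of this gradient by $O_P(s^{-1/2})$ in norm, uniformly in $j$. This uses $\|A\|_{\rm op}\le2\sqrt n$ and the Lipschitz property of $\tilde\psi$. Strong convexity now yields
$$
\|\hat c-c^0\|_2+\max_j\|\hat c^{(j)}-c^0\|_2=o_P(1).
$$

**Step 3: The signs.** Put $\Psi^{(k_j)}=\tilde\psi(\mathbf Y,A\hat c^{(j)})$, and put $\Psi^{(k)}=\tilde\psi(\mathbf Y,A\hat c)$ for $k\notin H$. By Step 2, Lemma 5 applies with moments $\sigma^2$ and $\tilde m$.

We have $\sigma/\sqrt\delta<1<\lambda_1$ and $\tilde m\tau_0\ge\lambda_1(1+\sqrt\alpha)$. Thus, with probability tending to one,
$$
\max_{k\notin H}\frac{\sqrt s}n\,|\mathbf X_{\cdot k}^T\Psi^{(k)}|<\lambda_1<\min_j\frac{\sqrt s}n\,x_j^T\Psi^{(k_j)} .
$$

Minimize the restricted objective over all coordinates except $c_j$. The result is a convex function of $c_j$. By the right inequality, it decreases as $c_j$ increases from zero. Hence $\hat c_j>0$ for every $j$.

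The left inequality is the KKT condition outside $H$. So $\iota\hat c$ is the unique minimizer of (2.4). The estimator is equivariant under signed permutations, so its success probability does not depend on the labels. ∎

### S1.4 Proof of Corollary 1

Let $\psi$ be feasible, and put $m_0=(1+\sqrt\alpha)/\tau_0$. By orthogonality of $Z,W,S$,
$$
E\psi^2\ge(E\psi Z)^2+(E\psi W)^2+(E\psi S)^2/\mathcal I\ge1+m_0^2/\mathcal I .
$$
Given $(Y,W)$, the variable $\psi$ is nonincreasing in $Z$. Hence
$$
ET\le E\psi Z\le E\psi\eta\le R\,(E\psi^2)^{1/2}.
$$
These two bounds prove (3.1).

For (3.2), take $\psi=\tau_0^{-1}(\eta/R^2+\sqrt\alpha\,S/\mathcal I)$, which lies in $\mathcal C$ by concavity. It has $E\psi Z=1/\tau_0$ and $E\psi S=m_0$. Its second moment is the right side of (3.2).

In the linear model, $S/\mathcal I=Y/r-Z$. Put $a=ET$ and $q=\sqrt{1-a^2}$. Since $m_0>a$, the variable
$$
\psi=aZ+qW+m_0S/\mathcal I=m_0Y/r-\{(m_0-a)Z-qW\}
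$$
is feasible, and its second moment is $1+m_0^2/\mathcal I$. In Section S1.3 we can take $\lambda=0$, so that $\lambda_3=0$. As $\eta$ is linear in $Y$, we can also keep $\tilde\psi$ linear. After rescaling, $\rho$ is the squared loss. ∎

### S1.5 Proof of Theorem 3

(i) Put $\varpi(u)=\theta/(\theta+e^u)$. For a row $x$ of $A$ and a vector $c\ge0$, the NB residual is
$$
\chi_c=Y\varpi(x^Tc)-\theta\{1-\varpi(x^Tc)\}.
$$
Let $V$ be the sum of the entries of $x$, divided by $\sqrt s$. It is standard normal and nonnegatively correlated with $x^Tc$, so $E[V(1-\varpi)]\ge0$. Since $\operatorname{Var}(Y\mid x)\ge\mu^2/\theta$,
$$
E\chi_cV\le E\mu\varpi V\le(E\mu^2\varpi^2)^{1/2}\le(\theta E\chi_c^2)^{1/2}.
$$
Moreover, $\varpi\ge\theta/(1+\theta)$ with probability at least $1/2$. Hence $E\mu^2\varpi^2$, and with it $E\chi_c^2$, is bounded away from zero uniformly in $c$ and $s$.

Both $\chi_cV$ and $\chi_c^2$ are sums of terms $K\varpi^l$, where $l\le2$ and $K$ is a fixed polynomial in $(Y,V)$. Each $\varpi^l$ is an average of indicators of half-spaces in $\mathbb R^s$. Half-spaces cut at most $\{en/(s+1)\}^{s+1}$ subsets from $n$ points. Symmetrization and the maximal inequality for Rademacher sums show that the empirical means are within $O_P(\sqrt{(s/n)\log(n/s)})=o_P(1)$ of their expectations, uniformly in $c$.

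The loss is differentiable, so for good $\omega$ the vector $\xi$ is the normalized residual at $\hat c$. Consequently,
$$
(ns)^{-1/2}\sum_j\xi^Tx_j\le\sqrt\theta+o_P(1).
$$
By (S.4), the left side is at least $\kappa-o(1)$ outside a negligible event. If $\delta<1/\theta$, we can choose $\epsilon$ with $\kappa>\sqrt\theta$. Then good data have probability tending to zero, and so does $\mathcal E$.

(ii) As $r\to\infty$, we have $\mathcal I\to\infty$. Also $P(Y=0\mid Z)=(1+e^{rZ}/\theta)^{-\theta}\to1\{Z<0\}$ almost surely. Hence
$$
R\ge E[Z(2\cdot1\{Y>0\}-1)]\to\sqrt{2/\pi}.
$$
The claim follows from (3.2). ∎

### S1.6 Proof of Proposition 1

The inequality $\delta_2<\delta^*$ follows from (3.1). Let $\delta>\delta_2$, and choose $\zeta\in(0,1)$ with $(1-\zeta)^2\delta R^2>1-\alpha$. Define
$$
t_k=\sqrt s\,\mathbf X_{\cdot k}^T\boldsymbol\eta/n,\qquad \hat b_k=s^{-1/2}\operatorname{sign}(t_k)\,1\{|t_k|>(1-\zeta)R^2\}.
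$$

For each relevant covariate, $e_jt_{k_j}$ has mean $R^2$ and variance $O(s/n)$. So only $o_P(s)$ of them are misclassified.

Given $\mathbf Y$, an irrelevant $t_k$ is centered normal with variance $(R^2+o_P(1))s/n$. Hence, with probability tending to one, at most $sp^{-c_0}$ irrelevant covariates are selected, for some $c_0>0$.

By a union bound, all submatrices with at most $\lceil sp^{-c_0}\rceil$ columns have operator norm at most $2\sqrt n$, with probability tending to one. Together with the bound on $\|A\|_{\rm op}$, this gives $\|\mathbf X\hat b-Av\|_2=o_P(\sqrt n)$.

Choose a bounded Lipschitz $\phi(y,z)$ so close to $S$ in $L^2$ that $m=E\phi S$ and $\sigma^2=E\phi^2$ satisfy $m>(1+\sqrt\alpha)\sigma/\sqrt\delta$. Put
$$
\Psi^{(k)}=\phi\Big(\mathbf Y,\ \sum_{l\ne k}\mathbf X_{\cdot l}\hat b_l\Big).
$$
This is a function of $\mathbf Y$ and the columns other than the $k$th, so Lemma 5 applies with $\Psi^0=\boldsymbol\phi$.

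Threshold the scores $\sqrt s\,\mathbf X_{\cdot k}^T\Psi^{(k)}/n$ at a level strictly between $\sigma/\sqrt\delta$ and $m-\sigma\sqrt{\alpha/\delta}$. By Lemma 5, this recovers all signs with probability tending to one. ∎

## Appendix S2. Auxiliary lemmas

**Lemma 2.** *Outside an event of probability at most $1/\binom ps$, the event $\mathcal E$ implies that $\omega$ is nondegenerate and that a positive multiple of $\xi(\omega)$ satisfies (2.2).*

*Proof.* On $\mathcal E$, the full and restricted programs have the same value and minimizers, and every certificate is a restricted certificate. It remains to exclude two distinct certificate directions and the zero certificate. The law of $x_1$ given the rest of $\omega$ has a density, so Lebesgue-null sets of values of $x_1$ may be ignored.

*Two directions.* Fix the rest of $\omega$ and $\zeta>0$. Let $\mathcal T$ be the set of $x_1$ for which there are a positive restricted minimizer and two nonzero restricted certificates at angle at least $\zeta$.

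Let $x,x'\in\mathcal T$ with $F(x')\le F(x)$. Inserting the minimizer at $x'$ into (S.1) gives $\Psi^T(x'-x)\ge0$ for both certificates at $x$. So $x'$ lies in a wedge occupying at most a fraction $\frac12-\frac\zeta{2\pi}$ of each ball centered at $x$.

Suppose $\mathcal T$ contains a compact set $\mathcal T_0$ of positive measure. Let $V_z$ be the volume of a ball of radius $z$. By symmetry, the pairs in $\mathcal T_0^2$ at distance at most $z$ have measure at most $(1-\zeta/\pi)|\mathcal T_0|V_z$. By continuity of translation in $L^1$, this measure is $(1-o(1))|\mathcal T_0|V_z$ as $z\to0$. The contradiction shows that $\mathcal T$ is null. Now take a union over rational $\zeta$.

*The zero certificate.* Suppose $\mathcal E$ holds and $\Psi=0$ satisfies (2.2). Then $F=\min G$. The convex set $K=\arg\min G$ depends only on $\mathbf Y$. The convex set
$$
L=\{u-Ac:(\iota c,u)\in K\}
$$
contains zero.

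First suppose zero is interior to $L$. For any $(b_1,u_1)\in K$, there are $\zeta>0$ and $(\iota c,u)\in K$ with $u-Ac=-\zeta(u_1-\mathbf Xb_1)$. Then $(\iota c+\zeta b_1)/(1+\zeta)$ is a minimizer, so $b_1$ is supported in $H$. Since $K$ also contains a point whose support is $H$, the set $H$ is the union of the supports occurring in $K$. This union is determined by $\mathbf Y$, so the event has probability at most $1/\binom ps$.

Otherwise, some $\chi\neq0$ satisfies $\chi^Tz\ge0$ for all $z\in L$. Fix the rest of $\omega$. Let $\mathcal T'$ be the set of $x_1$ for which such a $\chi$ exists and $(\iota c,Ac)\in K$ for some $c>0$. For $x,x'\in\mathcal T'$, the vector $c_1'(x'-x)$ belongs to the set $L$ formed at $x$. Hence $\chi^T(x'-x)\ge0$. Every point of $\mathcal T'$ thus lies on the boundary of the convex hull of $\mathcal T'$, which is a null set. ∎

For the next two lemmas, fix an admissible $d$ and a bounded Lipschitz $\phi$. Let $x_j^\perp$ be column $j$ of $A^\perp$, and define
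$$
\frac{dP_j}{dP}=\Lambda_j=\exp\Big\{-\frac{\boldsymbol\phi^Tx_j^\perp}{\sqrt s}-\frac{(1-v_j^2-d_j^2)\|\boldsymbol\phi\|_2^2}{2s}\Big\}.\tag{S.11}
$$
This is a Gaussian mean shift of $A^\perp$. It preserves the law of the triples, leaves the labels uniform and independent, and shifts each entry of $x_j$ by $O(s^{-1/2})$. If $\phi=0$, then $P_j=P$.

**Lemma 3.** *There are a vector $\nu_j$ and an event $\Omega_j$, both determined by $\mathbf Y$ and $(x_l)_{l\ne j}$, with $P_j(\Omega_j^c)=O(s^{-K})$ for every $K$. On $\Omega_j$,*
$$
\|\nu_j-s^{-1/2}(\tau_j\mathbf S-\boldsymbol\phi)\|_2\le Cs^{-3/4}\|x_j\|_2 .
$$
*Let $\pi_j$ be the law of $x_j$ given the rest of $\omega$ under $P_j$, and let $N_j=N(\nu_j,I_n)$. On $\Omega_j$, their total variation distance is $O(s^{-1/6})$. Also, for each fixed $l>1$ and large $s$, we have $\pi_j(B)\le2N_j(B)^{1-1/l}$ for every Borel set $B$. All bounds are uniform in $j$.*

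*Proof.* Put $Z_i^-=Z_i-v_jA_{ij}$ and $W_i^-=W_i-d_jA_{ij}$. Let $S_i^-$ and $\phi_i^-$ be the values of $S$ and $\phi$ at $(Y_i,Z_i^-,W_i^-)$. Define
$$
\nu_{ji}=\frac{\tau_jS_i^--\phi_i^-}{\sqrt s},\qquad 
\Omega_j=\Big\{\max_i\big(M(Y_i)+|Z_i^-|+|W_i^-|+|S_i^-|\big)\le s^{1/4}\Big\}.
$$
These variables have bounded moments of all orders under $P_j$, and $n=O(s\log s)$. This gives the bound on $P_j(\Omega_j^c)$. The bound on $\nu_j$ follows from (C.2) and the Lipschitz property of $\phi$.

Under $\pi_j$, the coordinates are independent. Expand $\log f(Y_i\mid Z_i^-+v_jx)$ and the $i$th term of $\log\Lambda_j$. On $\Omega_j$, coordinate $i$ has density proportional to
$$
\exp\{-x^2/2+\nu_{ji}x+r_i(x)\},\qquad |r_i(x)|\le Cs^{-3/4}(1+x^2).
$$
For large $s$, $|\nu_{ji}|\le1$. Hence, under $N(\nu_{ji},1)$ and for fixed $l$,
$$
\log Ee^{lr_i}=lEr_i+O(s^{-3/2}).
$$
The linear terms cancel on normalization, which leaves
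$$
\int(d\pi_j/dN_j)^l\,dN_j=\exp\{O(ns^{-3/2})\}=1+O(s^{-1/3}).
$$
The case $l=2$ bounds the total variation distance. Hölder's inequality gives the last claim. ∎

The next lemma is the mixture argument of sparse signal detection; see Ingster and Suslina (2003).

**Lemma 4.** *Let $E\phi^2<\alpha/\delta$, and let $J$ be a deterministic set of indices with $\liminf|J|/s>0$. The total variation distance between $P$ and $|J|^{-1}\sum_{j\in J}P_j$ is $O(p^{-c_0})$ for some $c_0>0$.*

*Proof.* Take fresh standard Gaussian vectors $\tilde Z,\tilde W\in\mathbb R^n$, and put $\tilde x_j=x_j^\perp+v_j\tilde Z+d_j\tilde W$. These vectors are independent standard Gaussians, independent of the triples. Put
$$
V=\|\boldsymbol\phi\|_2^2/s,\qquad \tilde\Lambda_j=\exp(-s^{-1/2}\boldsymbol\phi^T\tilde x_j-V/2).
$$
Then $\Lambda_j=E(\tilde\Lambda_j\mid\omega)$. For some $\zeta\in(0,1/2)$, we have $V\le2(1-2\zeta)\log s$ outside a negligible event.

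For independent centered variables and $1\le l\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_j|^l\le2\sum E|\xi_j|^l$. Conditionally on the triples, it gives
$$
E\Big||J|^{-1}\sum_{j\in J}\tilde\Lambda_j-1\Big|^{1+\zeta}\le Cs^{-\zeta}e^{\zeta(1+\zeta)V/2}\le Cs^{-\zeta^2}.
$$
On the exceptional event, the corresponding first absolute moment is at most $2$. Jensen's inequality transfers the resulting $L^1$ bound to the $\Lambda_j$. ∎

**Lemma 5.** *For each $k\le p$, let $\Psi^{(k)}\in\mathbb R^n$ be a function of $\mathbf Y$, the labels, and the columns other than the $k$th. Suppose $\max_k\|\Psi^{(k)}-\Psi^0\|_2=o_P(\sqrt n)$, where $\|\Psi^0\|_2^2/n\to\sigma^2$ and $\mathbf S^T\Psi^0/n\to m$ in probability. Then*
$$
\max_{k\notin H}\frac{\sqrt s}n|\mathbf X_{\cdot k}^T\Psi^{(k)}|\le\frac\sigma{\sqrt\delta}+o_P(1),\qquad 
\min_j\Big\{\frac{\sqrt s}nx_j^T\Psi^{(k_j)}-m\tau_j\Big\}\ge-\sigma\sqrt{\frac\alpha\delta}-o_P(1).
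$$

*Proof.* For $k\notin H$, the variable $\mathbf X_{\cdot k}^T\Psi^{(k)}$ is conditionally $N(0,\|\Psi^{(k)}\|_2^2)$. A union bound gives the first claim.

For the second, fix $\zeta>0$ and apply Lemma 3 with $\phi=0$. On $\Omega_j$, the conditional probability that
$$
(x_j-\nu_j)^T\Psi^{(k_j)}<-\|\Psi^{(k_j)}\|_2\sqrt{2(1+\zeta)\log s}
$$
is at most $2s^{-(1+\zeta)(1-1/l)}$. This is $o(1/s)$ for large fixed $l$.

All the events $\Omega_j$ hold simultaneously with probability tending to one. The bound on $\nu_j$ gives $\sqrt s\,\nu_j^T\Psi^{(k_j)}/n=m\tau_j+o_P(1)$ uniformly in $j$. Take a union bound over $j$, and let $\zeta\to0$. ∎
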